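\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wm}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{How Many Prototypes Must the Server Send? Nearly Tight Downlink Bounds for FedAPA in Clients, Classes, and Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedAPA sends each of its $N$ clients all $NC$ class prototypes, because its inter-client contrastive loss depends on every one of them. This paper asks how many bits a client needs, in the worst case, to compute the normalized gradient of that loss at any fixed embedding with root-mean-square error $\eps$. Suppose that the temperature is $\tau\le2$, the number of classes $C$ is even, $\eps$ is below a constant, and the dimension $d$ is at least polylogarithmic in $NC$. The answer is then $d\,(C+m^{1\pm\eta})$ for every $\eta>0$, up to constants depending only on $\eta$ and one factor $\log\frac1{\tau\eps}$, where
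\[
m=\min\bigl\{NC,\;\; C\eps^{-\alpha},\;\; e^{1/\tau}N^{1-1/\alpha}\eps^{-1},\;\; e^{1/\tau}\eps^{-\alpha}\bigr\}.
\]
The exponent $\alpha\in[1,2)$ depends only on $\tau$. We give a variational formula for it and explicit two-sided estimates. The lower bound holds for arbitrary randomized encodings, and it extends to odd $C$ with a shift of about $1/C$ in the inverse temperature that determines $\alpha$. Thus the full broadcast is nearly optimal when $\eps\le N^{-1/\alpha}\min\{1,e^{1/\tau}/C\}$, whereas $O(Cd)$ bits suffice for any number of clients at fixed temperature and accuracy.
\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{rototype}-based federated learning (FL) lets devices with different models cooperate by exchanging class-wise mean embeddings~\cite{fedproto}. Guo, Mao, and Ho apply this idea to Wi-Fi crowd counting in FedAPA~\cite{fedapa}. With six clients, they report 150.53~KB of traffic per client and round, against 3,710~KB for model sharing.

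That saving depends on the federation being small. Each client contrasts its embeddings with the prototypes of every other client, so the cost stated in~\cite{fedapa} is proportional to $(N+1)Cd$. With the reported sizes, it exceeds the cost of model sharing at $N=172$. The inter-client term is also useful: in the ablation of~\cite{fedapa}, adding it to uniform prototype averaging raises accuracy from 74.02\% to 82.03\%.

We therefore ask how far the downlink can be reduced while the gradient of this term is preserved. The gradient is an average over clients of a softmax average over classes. The server can compress either average, and the difficulty is to find how the two savings combine. The contributions are as follows.
\begin{itemize}
\item We prove a lower bound for every randomized encoding. It tracks $N$, $C$, $d$, $\tau$, and $\eps$ jointly, for $\tau\le2$, small $\eps$, and at least polylogarithmic dimension.
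\item We construct protocols that match this bound for even $C$, up to an arbitrarily small power and a logarithm. Apart from the $C$ class means, their cost stops growing with $C$.
\item We identify an intermediate regime, with cost $e^{1/\tau}N^{1-1/\alpha}/\eps$, in which the hard instances use nearly all clients, on a logarithmic scale, but fewer distinct prototypes than classes.
\item We characterize $\alpha$ by the growth of Schatten norms of Fourier kernel matrices, and we bound it by two one-dimensional maximizations.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Main notation.}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$N,\ C,\ d$ & Number of clients; number of classes; embedding dimension.\\
$\beta=1/\tau$ & Inverse temperature.\\
$\bp_j^c,\ \br$ & Normalized prototype of class $c$ at client $j$; normalized embedding.\\
$\eps,\ B$ & Gradient accuracy; least number of downlink bits.\\
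$s_j(X),\ \|X\|_p$ & $j$-th largest singular value; $(\sum_j s_j(X)^p)^{1/p}$.\\
$R(p),\ \alpha(\beta)$ & Growth rate and exponent, defined in \eqref{eq:alpha}.\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:ideas} outlines the constructions, and Section~\ref{sec:results} states the results. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss limitations and conclude. The appendices contain all proofs.

\section{Related Works}\label{sec:related}
\subsection{Prototype-Based FL}
FedProto~\cite{fedproto} returns one averaged prototype per class. An inter-client contrastive loss, the broadcast of all prototype sets, and prototype padding appear in FedPCL~\cite{fedpcl}. FedAPA combines them with similarity-weighted aggregation. These papers count the parameters that they send, but do not bound what must be sent.

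\subsection{Compression of Logistic Losses}
With two classes, the inter-client loss is an average of logistic losses. Karnin and Liberty~\cite{kl} obtain coresets of size $O(\sqrt d/\eps)$ for analytic functions of an inner product, on a ball where the Taylor series converges. Dimension-free sampling bounds of order $\eps^{-2}$ are studied in~\cite{amop}. Dexter, Drineas, and Khanna~\cite{ddk}, building on~\cite{lww}, give an $\widetilde\Omega(d/\eps^2)$ space bound for relative error. Their reduction scales the parameter until the loss resembles a ReLU, which a cosine loss at a given temperature does not allow.

\subsection{Compression of Attention}
With one client, the gradient is essentially an attention output. The closest result here is due to Liberty, Andoni, and Kleiner~\cite{lak}. They prove an $\Omega(de^{\beta}/\eps)$ bit bound for attention in suitable dimensions and give nearly optimal coresets; see also~\cite{chen}. The factor $e^\beta/\eps$ for a single softmax is therefore known. Our subject is an average of $N$ separately normalized softmaxes. The coresets cited above are accurate at all queries simultaneously, which is a stronger guarantee than the one our protocols provide.

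\subsection{Borrowed Techniques}
Our protocols use the relation between widths and covariance spectra~\cite{ismagilov}, randomized Kaczmarz iteration~\cite{sv}, control variates built from samples~\cite{krieg}, and multilevel Monte Carlo~\cite{giles}. Recentering keys to bound a softmax denominator is familiar from attention compression. The differential inequality in Theorem~\ref{thm:alpha} is a Schatten-norm version of the entanglement-rate calculation for product Hamiltonians~\cite{dur,clv}. The lower bound uses small-bias codes~\cite{nn} and, as in~\cite{lww}, eigenvalues of kernels on the Boolean cube.

\section{Preliminaries and Problem Statement}\label{sec:problem}
\subsection{The Inter-Client Loss}
After padding, each client has a prototype for each class. Only directions enter the loss, so we take the $\bp_j^c\in\R^d$ to be unit vectors. A sample with embedding $\br$ and label $y$ contributes
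\[
\ell(\br,y)=\frac1N\sum_{j=1}^N\Bigl[\log\sum_{c=1}^Ce^{\beta\cos(\br,\bp_j^c)}-\beta\cos(\br,\bp_j^y)\Bigr]
\]
to the loss $\mathcal L_c$ of~\cite{fedapa}. Local training uses the broadcast only through $\nabla\ell$, the gradient in $\br$. By scale invariance it suffices to consider $\|\br\|=1$, where
\begin{equation}\label{eq:grad}
\tau\nabla\ell(\br,y)=(I-\br\br^\top)\bigl(g(\br)-\bar\bp^y\bigr),\qquad
g=\frac1N\sum_jg_j,\qquad
g_j(\br)=\frac{\sum_ce^{\beta\ip{\br}{\bp_j^c}}\bp_j^c}{\sum_ce^{\beta\ip{\br}{\bp_j^c}}},
\end{equation}
and $\bar\bp^y=N^{-1}\sum_j\bp_j^y$ is the class mean.

\subsection{Downlink Protocols}
The server sees all prototypes and sends a message of fixed length. It may share a random seed with the client. From the message, the seed, its own prototypes, and a query $(\br,y)$, the client computes $\widehat G(\br,y)$. We require
\begin{equation}\label{eq:goal}
\E\|\widehat G(\br,y)-\tau\nabla\ell(\br,y)\|^2\le\eps^2
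\end{equation}
for all prototypes, every fixed unit vector $\br$, and every $y$. Let $B$ be the least message length for which this is possible. Computation is unrestricted.

\subsection{The Exponent}
Given finite families $(x_i)$ and $(a_j)$ with probability weights $(\nu_i)$ and $(\mu_j)$, write
\[
\wm{F(x,a)}=\bigl[\sqrt{\nu_i\mu_j}\,F(x_i,a_j)\bigr]_{i,j}.
\]
For $1\le p\le2$ and $\beta>0$, define
\begin{equation}\label{eq:alpha}
R(p)=\sup\frac1\xi\log\bigl\|\wm{e^{\ii\xi\ip xa}}\bigr\|_p,\qquad
\alpha(\beta)=\min\{p\in[1,2]:\beta R(p)\le\pi/2\}.
\end{equation}
The supremum is over $\xi>0$ and all weighted finite families in the unit ball of any Euclidean space. Logarithms are natural.

\section{Protocols and Hard Instances}\label{sec:ideas}
\subsection{Compressing the Broadcast}
The server writes $g$ as an average of scalar functions times vectors. It samples a few of the functions and sends them with refitted vector coefficients. A Schatten $p$-norm bound makes about $\eps^{-p}$ samples sufficient.

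The obstacle is that a single softmax denominator already involves $C$ prototypes. For bounded $\beta$, we expand around a denominator with a bounded number of terms. The norms of its inverse powers grow at a rate that does not depend on that number, so the expansion costs only an arbitrarily small power of $1/\eps$. For large $\beta$, we compress clients separately and correct their accumulated bias by multilevel sampling.

\subsection{Hiding Information in the Prototypes}
Each hard prototype has three main blocks. A \emph{gate} identifies its client, a \emph{tag} identifies its class, and a \emph{payload} holds arbitrary data. Queries are orthogonal to the payloads. The gradient is then linear in the payloads, and the linear map is the Kronecker product of a gate matrix and a tag matrix. Roughly, $n$ gates attenuate the payload by $n^{-1/\alpha}$, and $k$ tags attenuate it by $\min\{1,e^\beta/k\}$. While the product exceeds $\eps$, the message must describe $nk$ payloads.

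\section{Communication Analysis}\label{sec:results}
\subsection{Assumptions}
\begin{assumption}[Parameter range]\label{ass}
$N\ge2$, $C\ge2$, $\beta\ge1/2$, and $0<\eps\le1/4$.
\end{assumption}
This range contains all temperatures tested in~\cite{fedapa}. For $a\in[1,2]$, put
\begin{equation}\label{eq:m}
m(a)=\min\bigl\{NC,\ C\eps^{-a},\ e^\beta N^{1-1/a}\eps^{-1},\ e^\beta\eps^{-a}\bigr\},\qquad
b_C=\frac12\log\frac{\lceil C/2\rceil}{\lfloor C/2\rfloor}.
\end{equation}
Thus $b_C=0$ for even $C$, and $b_C\le1/(C-1)$ for odd $C$.

\subsection{Results}
\begin{theorem}[The exponent]\label{thm:alpha}
We have $R(1)=1$, and for $1<p\le2$,
\begin{equation}\label{eq:R}
\sup_{0<\xi\le\pi/4}\frac{\log(\cos^p\xi+\sin^p\xi)}{p\,\xi}\ \le\ R(p)\ \le\ \bar R(p):=\max_{0\le t\le1}\frac{t^{p-1}-t}{1+t^p}.
\end{equation}
The function $R$ is continuous and strictly decreasing in $p$, and convex in $1/p$. The function $\alpha$ is continuous and nondecreasing, is smaller than $2$, and tends to $2$ as $\beta\to\infty$. It equals $1$ exactly when $\beta\le\pi/2$.
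\end{theorem}

In particular, $\alpha=1$ at the temperatures $0.7$ and $1.5$ tested in~\cite{fedapa}. Numerical evaluation of \eqref{eq:R} gives $1.04\le\alpha\le1.06$ at the default $\tau=0.5$, and $1.57\le\alpha\le1.63$ at $\tau=0.1$.

\begin{theorem}[Downlink cost]\label{thm:main}
For every $\eta\in(0,1)$ there is a constant $K$, depending only on $\eta$, such that the following hold under Assumption~\ref{ass}.

\textnormal{(a)} With $m=m(\alpha(\beta))$,
\[
B\le K\,d\,\bigl(C+m^{1+\eta}\bigr)\log(\beta/\eps).
\]

\textnormal{(b)} With $m=m(\alpha(\beta-b_C))$, if $\eps\le1/K$ and $d\ge K(\log 4m)^K$, then
\[
B\ge K^{-1}d\,\bigl(C+m^{1-\eta}\bigr).
\]
\end{theorem}

For even $C$, the two values of $m$ coincide. To interpret them, write
\begin{equation}\label{eq:nk}
m=nk,\qquad n=\min\{N,\eps^{-\alpha}\},\qquad k=\min\Bigl\{C,\frac{e^\beta}{\eps\,n^{1/\alpha}}\Bigr\}.
\end{equation}
Here $n$ is the number of clients that can be resolved at accuracy $\eps$, and $k$ is the number of classes that can be resolved within each of them.

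We have $m=NC$ exactly when $\eps\le N^{-1/\alpha}\min\{1,e^\beta/C\}$. In that range, and under the conditions of (b), no encoding saves a fixed power of $NC$ over the FedAPA broadcast. At the other end, $m\le e^\beta\eps^{-\alpha}$ for all $N$ and $C$. At fixed temperature and accuracy, the inter-client gradient therefore costs $O(Cd)$ bits, the same order as one averaged prototype per class. At $\tau=0.5$, for example, $O(C+\eps^{-1.07})$ vectors' worth of bits suffice, whereas the usual bound for client sampling is $O(C\eps^{-2})$ vectors.

\section{Discussions}\label{sec:disc}
\subsection{Scope of the Model}
Theorem~\ref{thm:main} concerns one message and worst-case prototypes. It does not bound the communication needed to reach a given test accuracy. Guarantee \eqref{eq:goal} applies to queries chosen independently of the protocol's randomness, so successive local steps need fresh messages to inherit it. The lower bound applies also to any stronger guarantee.

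\subsection{Remaining Gaps}
We have no closed form for $\alpha(\beta)$ when $\beta>\pi/2$. For odd $C$, the shift $b_C$ can leave a gap between the exponents in (a) and (b). The constant $K$ is large, and we do not give an efficient server algorithm. The results describe scaling and do not promise a saving for six clients.

\section{Conclusion}\label{sec:concl}
We bounded the downlink needed to reproduce the inter-client gradient of FedAPA, jointly in all five parameters. For even $C$ and in the range of Theorem~\ref{thm:main}, the bounds agree up to an arbitrarily small power and a logarithm. The server must pay for the $C$ class means and for about $nk$ further vectors, with $n$ and $k$ as in \eqref{eq:nk}.

\appendices
\section{The Exponent}
\subsection{Notations}
Write $\ip WX=\tr(W^*X)$ for matrices. The letter $K$ denotes a constant that may change between occurrences and depends only on the parameters indicated. To \emph{send} a function with error $\delta$ means to let the client estimate it with root-mean-square error at most $\delta$ at each fixed unit vector $\br$. A vector of norm at most $L$ in $\R^d$ can be rounded to accuracy $\zeta$ with $O(d\log(2+L/\zeta))$ bits.

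We use the following fact~\cite{ahj}. If $\|x_i\|,\|a_j\|\le1$, then entrywise multiplication by $[\ip{x_i}{a_j}]$ does not increase $\|\cdot\|_p$ for any $p\ge1$. Expanding the exponential gives
\begin{equation}\label{eq:schur}
\bigl\|[e^{\ip{x_i}{v_j}}Y_{ij}]\bigr\|_p\le e^{\max_j\|v_j\|}\,\|Y\|_p .
\end{equation}

\subsection{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
\emph{Step 1: Lower estimate.} Take $x$ and $a$ uniform on $\{-1,1\}$. The resulting \emph{two-point matrix} $\wm{e^{\ii\xi xa}}$ has eigenvectors $(1,\pm1)$ and eigenvalues $\cos\xi$ and $\ii\sin\xi$. This gives the left side of \eqref{eq:R}. Letting $\xi\to0$ gives $R(1)\ge1$.

\emph{Step 2: Upper estimate.} Let $p>1$ and $X_\xi=\wm{e^{\ii\xi\ip xa}}$, made square by adding points of weight zero. Let $D_l$ and $F_l$ be the diagonal matrices of the $l$-th coordinates of the $x_i$ and the $a_j$. Then
\[
X_\xi'=\ii\sum_lD_lX_\xi F_l,\qquad \sum_lD_l^2\preceq I,\qquad \sum_lF_l^2\preceq I.
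\]
Take a singular value decomposition $X_\xi=USV^*$. The matrices $A_l=U^*D_lU$ and $B_l=V^*F_lV$ are Hermitian. Differentiating and pairing $(u,v)$ with $(v,u)$ yields
\begin{align*}
\frac1p\frac{d}{d\xi}\|X_\xi\|_p^p
&=-\frac12\sum_{l,u,v}(s_u^{p-1}s_v-s_v^{p-1}s_u)\operatorname{Im}\bigl((A_l)_{uv}(B_l)_{vu}\bigr)\\
&\le\frac{\bar R(p)}4\sum_{l,u,v}(s_u^p+s_v^p)\bigl(|(A_l)_{uv}|^2+|(B_l)_{uv}|^2\bigr)
\le\bar R(p)\|X_\xi\|_p^p .
\end{align*}
Since $\|X_0\|_p=1$, we obtain $\|X_\xi\|_p\le e^{\bar R(p)\xi}$. As $\bar R\le1$, letting $p\downarrow1$ gives $R(1)\le1$.

\emph{Step 3: Regularity.} Each $\log\|X_\xi\|_p$ is continuous and convex in $1/p$. Hence $R$ is finite, convex, and lower semicontinuous in $1/p\in[1/2,1]$, and so it is continuous. By \eqref{eq:R}, it vanishes at $p=2$ and is positive elsewhere. Convexity then gives strict monotonicity. The claims about $\alpha$ follow.
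\end{proof}

\begin{lemma}[Holomorphic kernels]\label{lem:tube}
Let $p\in[1,2]$ and $\theta>\beta R(p)$. Let $f$ be holomorphic near the tube $\{z\in\mathbb C^J:\max_c|\operatorname{Im}z_c|\le\theta\}$, with $|f|\le1$ on the tube. If rows are indexed by vectors $x$ and columns by tuples $(a^1,\dots,a^J)$, all in the unit ball, then
\[
\bigl\|\wm{f(\beta\ip x{a^1},\dots,\beta\ip x{a^J})}\bigr\|_p\le\Bigl(\frac{e^{(\beta^2+\theta^2)/2}}{\theta-\beta R(p)}\Bigr)^J .
\]
\end{lemma}
\begin{proof}
For real $z$, write $f(z)e^{-\sum_cz_c^2/2}=\int F(\omega)e^{\ii\ip\omega z}d\omega$. Shifting each contour in the formula for $F$ by $\pm\ii\theta$ gives
\[
|F(\omega)|\le(2\pi)^{-J/2}e^{J\theta^2/2}e^{-\theta\|\omega\|_1}.
\]
Substitute $z_c=\beta\ip x{a^c}$. Since $\|\sum_c\omega_ca^c\|\le\|\omega\|_1$, definition \eqref{eq:alpha} gives $\|\wm{e^{\ii\ip\omega z}}\|_p\le e^{\beta R(p)\|\omega\|_1}$. Integrate over $\omega$. Finally, multiplying entrywise by $e^{\sum_cz_c^2/2}$ costs at most $e^{J\beta^2/2}$, by the same expansion as in \eqref{eq:schur}.
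\end{proof}

\section{The Upper Bound}
We first turn a Schatten-norm bound into a message.

\begin{lemma}[Sampling with refitted coefficients]\label{lem:sketch}
Let $Y(\br)=\sum_a\mu_a\phi_a(\br)u_a$, where $\mu$ is a finitely supported probability distribution, $u_a\in\R^d$ has norm at most $1$, and $\phi_a$ is continuous with $|\phi_a|\le1$. Let $p\in[1,2]$, and suppose that $\|\wm{\phi_a(\br)}\|_p\le1$ for every weighted finite family of unit queries. Suppose also that each $\phi_a$ can be described to uniform accuracy $\zeta\le1$ with $d_1\log(2/\zeta)$ bits. Then $Y$ can be sent with error $\delta\le1$ using
\[
O\bigl((d+d_1)\,\delta^{-p}\log^2(2/\delta)\bigr)\ \text{bits}.
\]
\end{lemma}
\begin{proof}
Put $M=\lceil(4/\delta)^p\rceil$. For each $\br$, regard $\phi=(\phi_a(\br))_a$ as an element of $L_2(\mu)$.

\emph{Step 1: One subspace for all queries.} Every $\Sigma$ in the convex hull of the operators $\phi\otimes\phi$ has eigenvalues $s_j^2$ with $\sum_js_j^p\le1$. Therefore
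\[
\min_{0\preceq Q\preceq I,\ \tr Q\le M}\tr((I-Q)\Sigma)=\sum_{j>M}s_j^2\le M^{1-2/p}.
\]
Both sets are compact and convex, so the minimax theorem gives one $Q$ that satisfies this bound for all $\Sigma$. Let $U$ be spanned by the constant function and the eigenvectors of $Q$ with eigenvalue at least $1/2$. Then $h:=\dim U\le2M+1$. For every $\br$, the residual $\rho=\phi-\Pi_U\phi$ satisfies $\|\rho\|^2\le2M^{1-2/p}$.

\emph{Step 2: Recovery from samples.} Let $\kappa_a\in U$ represent evaluation at $a$ on $U$. Then $\sum_a\mu_a\|\kappa_a\|^2=h$, and $\|\kappa_a\|\ge1$ because $1\in U$. Draw $a_1,\dots,a_T$ independently with probabilities $\mu_a\|\kappa_a\|^2/h$, where $T=\lceil h\log M\rceil$. Set $v_0=0$ and
\[
v_t=v_{t-1}+\bigl(\phi(a_t)-v_{t-1}(a_t)\bigr)\kappa_{a_t}/\|\kappa_{a_t}\|^2 .
\]
For $e_t=\Pi_U\phi-v_t$, expanding the square gives
\[
\|e_t\|^2=\|e_{t-1}\|^2+\bigl(\rho(a_t)^2-e_{t-1}(a_t)^2\bigr)/\|\kappa_{a_t}\|^2 .
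\]
Thus $\E\|e_t\|^2=(1-1/h)\E\|e_{t-1}\|^2+\|\rho\|^2/h$. It follows that
\[
\E\|\phi-v_T\|^2\le M^{-1}+2\|\rho\|^2\le5M^{1-2/p}.
\]

\emph{Step 3: Sampling the residual.} Draw fresh independent $a'_1,\dots,a'_M\sim\mu$ and put
\[
\widehat Y=\sum_a\mu_av_T(a)u_a+\frac1M\sum_{l=1}^M(\phi-v_T)(a'_l)\,u_{a'_l}.
\]
Given $v_T$, this is unbiased with variance at most $\|\phi-v_T\|^2/M$. Its mean-square error is therefore at most $5M^{-2/p}$.

\emph{Step 4: Encoding.} Unrolling the recursion gives $v_T=\sum_t\phi_{a_t}(\br)z_t$. Each $z_t$ is obtained from $\kappa_{a_t}/\|\kappa_{a_t}\|^2$ by orthogonal projections, so it is independent of $\br$ and has norm at most $1$. Hence
\[
\widehat Y=\sum_t\phi_{a_t}(\br)w_t+\frac1M\sum_l\phi_{a'_l}(\br)u_{a'_l},\qquad
w_t=\sum_a\mu_az_t(a)u_a-\frac1M\sum_lz_t(a'_l)u_{a'_l},
\]
and $\E\|w_t\|^2\le1/M$. With probability at most $M^{-2}$, some $\|w_t\|$ exceeds $\sqrt{TM}$. The server then tells the client to output zero, which adds at most $M^{-2}$ to the mean-square error. Otherwise it sends the $T+M$ functions and coefficients with accuracy $M^{-O(1)}$, chosen to change $\widehat Y$ by at most $1/M$. The total error is at most $(\sqrt6+1)M^{-1/p}\le\delta$.
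\end{proof}

The next lemma removes the dependence on $C$.

\begin{lemma}[Bounded inverse temperature]\label{lem:warm}
Fix $\eta\in(0,1)$ and $\beta_0$. Let $\beta\le\beta_0$ and $p=\min\{2,\alpha(\beta)+\eta\}$. For every $C$, the function $g$ can be sent with error $\eps$ using
\[
K(\eta,\beta_0)\,d\,\eps^{-\eta}\min\{\eps^{-p},\,N^{1-1/p}\eps^{-1}\}\ \text{bits}.
\]
\end{lemma}
\begin{proof}
Convexity of $R$ in $1/p$ and $R(2)=0$ give $\beta R(p)\le(1-\eta)\pi/2$. Put
\[
\theta=(1-\eta/2)\pi/2,\qquad \lambda=e^{2\beta_0}/\cos\theta,\qquad \zeta=(2\lambda)^{-4/\eta}.
\]

\emph{Step 1: Short denominators.} Let $Z_j(\br)=C^{-1}\sum_ce^{\beta\ip\br{\bp_j^c}}$. Let $Z_j^0$ be the same average over $J$ independent uniform classes. Symmetrization and the contraction inequality~\cite[Thm.~4.12]{lt}, applied to the $\beta e^\beta$-Lipschitz function $e^{\beta t}-1$ on $[-1,1]$, give
\[
\E\sup_\br|Z_j^0-Z_j|\le4\beta e^\beta/\sqrt J .
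\]
Also $Z_j^0\ge e^{-\beta}$. For some $J=J(\eta,\beta_0)$, we can therefore fix samples with $|1-Z_j/Z_j^0|\le\zeta$ for all $j$ and $\br$.

\emph{Step 2: Expansion.} Let $s=\lceil\log(2/\eps)/\log(1/\zeta)\rceil$. Since $\|g_j\|\le1$, expanding $1-(1-Z_j/Z_j^0)^s$ gives
\[
\Bigl\|g-\sum_{i=1}^s(-1)^{i-1}\binom siY_i\Bigr\|\le\zeta^s\le\frac\eps2,\qquad
Y_i=\frac1N\sum_jg_j\,(Z_j/Z_j^0)^i .
\]
For uniform $a=(j,c_1,\dots,c_i)$ we have $Y_i=\E_a[\phi_au_a]$, where
\[
u_a=\bp_j^{c_1},\qquad v_a=\bp_j^{c_1}+\dots+\bp_j^{c_i},\qquad
\phi_a(\br)=e^{\beta\ip\br{v_a}}Z_j^0(\br)^{-i}.
\]
Here $|\phi_a|\le\lambda^i$, and $\phi_a$ is specified by $J+1$ vectors. Moving each of them by at most $\delta$ changes $\log\phi_a$ by at most $\beta(i+1)\delta$.

\emph{Step 3: Schatten norms.} Let $f(z)=e^{J^{-1}\sum_cz_c}/(J^{-1}\sum_ce^{z_c})$. On the tube of Lemma~\ref{lem:tube}, $\operatorname{Re}e^{z_c}\ge e^{\operatorname{Re}z_c}\cos\theta$. The arithmetic--geometric mean inequality then gives $|f|\le1/\cos\theta$.

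Let $o_j$ be the mean of the $J$ sampled prototypes, and let $z$ list their logits $\beta\ip\br{\bp_j^c}$. Then $\phi_a=e^{\beta\ip\br{v_a-io_j}}f(z)^i$. Apply Lemma~\ref{lem:tube} to $(f\cos\theta)^i$, followed by \eqref{eq:schur}. This gives the first of the bounds
\[
\|\wm{\phi_a(\br)}\|_p\le K\lambda^i,\qquad \|\wm{\phi_a(\br)}\|_1\le K\lambda^iN^{1-1/p},
\]
with $K$ independent of $i$. For the second, note that $f(z)$ depends on $a$ only through $j$. Thus $\wm{f(z)^i}$ has rank at most $N$, and H\"older's inequality applies before \eqref{eq:schur}.

\emph{Step 4: Cost.} Divide $\phi_a$ by either bound, and use Lemma~\ref{lem:sketch} to send each $Y_i$ with error $2^{-s-1}\eps$. With the better choice, the total cost is
\[
Kd\,(2\lambda)^{2s}\min\{\eps^{-p},N^{1-1/p}\eps^{-1}\}\log^{O(1)}(1/\eps).
\]
The choice of $\zeta$ gives $(2\lambda)^{2s}\le K\eps^{-\eta/2}$, which proves the claim.
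\end{proof}

\begin{lemma}[Arbitrary inverse temperature]\label{lem:cold}
Let $N'=\min\{N,\lfloor\eps^{-2}\rfloor\}$. Then $g$ can be sent with error $\eps$ using either
\[
O\bigl(dN'C\log(\beta/\eps)\bigr)\qquad\text{or}\qquad
O\bigl(d\,e^\beta\sqrt{N'}\,\eps^{-1}\log^{O(1)}(e^\beta/\eps)\bigr)
\]
bits. The implied constants are absolute.
\end{lemma}
\begin{proof}
It suffices to obtain error $O(\eps)$. If $N>N'$, replace the clients by $N'$ independent uniform samples, at error $N'^{-1/2}=O(\eps)$. Moving every prototype by at most $\delta$ changes $g_j$ by at most $(1+2\beta)\delta$. Rounding the remaining prototypes gives the first bound.

\emph{Step 1: One client.} Fix $j$, and let $o$ minimize $\sum_ce^{\beta\|\bp_j^c-o\|^2/2}$. Put
\[
v_c=\bp_j^c-o,\qquad \mu_c\propto e^{\beta\|v_c\|^2/2},\qquad \phi_c(\br)=e^{-\beta\|\br-v_c\|^2/2}.
\]
Optimality gives $\E_\mu v_c=0$, so $\E_\mu\|v_c\|^2=1-\|o\|^2\le1$. As a function of $c$, the product $\mu_c\phi_c$ is proportional to $e^{\beta\ip\br{\bp_j^c}}$. Together with Jensen's inequality, this gives
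\[
g_j=\E_\mu[\phi_c\bp_j^c]/\E_\mu[\phi_c],\qquad \E_\mu[\phi_c]\ge e^{-\beta}.
\]
The Gaussian kernel is an inner product of unit vectors, so $\|\wm{\phi_c(\br)}\|_1\le1$. It is also $\sqrt\beta$-Lipschitz in $v_c$, and $\|v_c\|\le2$.

Send the numerator and denominator by Lemma~\ref{lem:sketch} with $p=1$, each with error $\delta e^{-\beta}/8$. The client projects their ratio onto the unit ball, and outputs zero if the ratio is undefined. If the two errors are $e_1$ and $e_2$, the output is within $4e^\beta(\|e_1\|+|e_2|)$ of $g_j$. To see this, separate the case $|e_2|\le\E_\mu[\phi_c]/2$ from its complement, where the error is at most $2$. Thus $g_j$ can be sent with error $\delta\le1$ using $O(de^\beta\delta^{-1}\log^{O(1)}(2e^\beta/\delta))$ bits.

\emph{Step 2: Many clients.} Put $L=\lceil\log_2\sqrt{N'}\rceil$ and $\delta_l=2^{-l}\eps\sqrt{N'}$ for $0\le l\le L$. The server prepares an estimate $\hat g_j^l$ with error $\delta_l$ for each $j$ and $l$. It sends every $\hat g_j^0$. For each $l\ge1$, it draws $N_l=\lceil L4^{-l}N'\rceil$ independent uniform clients and sends their estimates at levels $l$ and $l-1$.

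The client adds the average of the $\hat g_j^0$ to the sample averages of $\hat g_j^l-\hat g_j^{l-1}$. Given the prepared estimates, the sum is unbiased for the average of the $\hat g_j^L$, which has error at most $\eps$. Its expected conditional variance is at most $\sum_l9\delta_l^2/N_l\le9\eps^2$. Finally, $N'/\delta_0$ and each $N_l/\delta_l$ are $O(L\sqrt{N'}/\eps)$. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Rounding the class means costs $O(Cd\log(1/\eps))$ bits. By \eqref{eq:grad}, it remains to send $g$ with error $\eps/2$. Use $n$ and $k$ from \eqref{eq:nk}. If $n=N$ and $k=C$, send all prototypes after rounding. Otherwise,
\[
m\ge n^{1-1/\alpha}/\eps\ge1/\eps .
\]
Choose $\beta_0$ with $\alpha(\beta_0)\ge2-\eta$.

If $\beta\le\beta_0$, apply Lemma~\ref{lem:warm}. Use its first term when $n=\eps^{-\alpha}$ and its second when $n=N$. In both cases the cost is at most $Kdm^{1+2\eta}$.

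If $\beta>\beta_0$, then $N'\le n^{2/\alpha}\le n^{1+\eta}$ and $\sqrt{N'}\le n^{1-1/\alpha+\eta}$. When $k=C$, the first bound of Lemma~\ref{lem:cold} is $O(dm^{1+\eta}\log(\beta/\eps))$. When $k<C$, we have $m=e^\beta n^{1-1/\alpha}/\eps\ge e^\beta/\eps$, so the second bound is at most $Kdm^{1+2\eta}$. Replacing $\eta$ by $\eta/2$ finishes the proof.
\end{proof}

\section{The Lower Bound}
For a real matrix $T$ with $Q$ columns, let $\operatorname{gm}(T)=\det(T^\top T)^{1/(2Q)}$. This geometric mean of the singular values is multiplicative under Kronecker products.

\begin{lemma}[Volume bound]\label{lem:vol}
Suppose that a randomized $B$-bit message allows $Tu$ to be estimated with mean-square error at most $\eps^2$ for every $u\in[-1,1]^Q$. If $\operatorname{gm}(T)\ge20\eps/\sqrt Q$, then $B\ge Q$.
\end{lemma}
\begin{proof}
Take $u$ uniform, and fix the randomness so that the average squared error is at most $\eps^2$. Project the estimates onto the range of $T$. By Markov's inequality, $2^B$ balls of radius $2\eps$ cover three quarters of $T[-1,1]^Q$. That set has $Q$-dimensional volume at least $(40\eps/\sqrt Q)^Q$. Each ball has volume at most $(2\eps\sqrt{2\pi e/Q})^Q\le(10\eps/\sqrt Q)^Q$. Hence $2^B\ge\frac344^Q$.
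\end{proof}

We next turn a matrix from \eqref{eq:alpha} into gates. Tensoring it with its conjugate prevents cancellation between frequencies.

\begin{lemma}[Gates]\label{lem:gates}
Fix $\gamma>0$, $0<q<\alpha(\gamma)$, and $b_0>0$. Let $\psi(u)=1/(1+e^{-2\gamma u})$. There is $K=K(\gamma,q,b_0)$ with the following property. For each integer $n\ge1$, there are $|b|\le b_0$, probability weights $\nu_i$, and vectors $x_i,a_1,\dots,a_n$ in a unit ball of dimension at most $K\log(2n)$, such that
\[
\Phi=\bigl[\sqrt{\nu_i}\,\psi(\ip{x_i}{a_j}+b)\bigr]_{i,j}\qquad\text{satisfies}\qquad\operatorname{gm}(\Phi)\ge K^{-1}n^{1/2-1/q}.
\]
\end{lemma}
\begin{proof}
Write $h=\pi/(2\gamma)$ and $\alpha=\alpha(\gamma)$.

\emph{Step 1: A starting matrix.} If $\alpha>1$, choose $1<q_1<\alpha<p<2$ so close to $\alpha$ that $\vartheta:=(1-1/q_1)/(1-1/p)$ satisfies $\vartheta q_1>q$. Since $R(q_1)>h$, some $X=X_\xi=\wm{e^{\ii\xi\ip xa}}$ satisfies
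\begin{equation}\label{eq:seed}
\|X\|_{q_1}>e^{h\xi}.
\end{equation}
If $\alpha=1$, choose $q<q_1<1$ and put $\vartheta=1$. The two-point matrix then satisfies \eqref{eq:seed} for small $\xi$, because $\|X\|_{q_1}-1\sim\xi^{q_1}/q_1$.

Let $H$ be the entropy of the distribution $\pi_j=s_j(X)^{q_1}/\|X\|_{q_1}^{q_1}$. It is positive, since $\|X\|_{q_1}>1=\|X\|_2$. Consider products of $t$ nonzero singular values in which $s_j(X)$ occurs a prescribed number $t\pi_j+O(1)$ of times. By Stirling's formula, they give $\ell$ singular values of $X^{\otimes t}$ with a common value $\sigma$, where
\[
\ell=e^{tH+o(t)},\qquad \sigma=\|X\|_{q_1}^t\,\ell^{-1/q_1}e^{o(t)}.
\]
Put $L=\ell^2$. By \eqref{eq:seed}, there is $c>0$ such that, for large $t$,
\begin{equation}\label{eq:type}
\sigma^2e^{-2th\xi}\ge L^{-1/q_1}e^{2ct}.
\end{equation}

\emph{Step 2: Passing to the logistic kernel.} With product weights, take the row and column vectors
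\[
x=\frac{(x_{i_1},\dots,x_{i_{2t}})}{\sqrt{2t}},\qquad
a=\frac{(a_{j_1},\dots,a_{j_t},-a_{j_{t+1}},\dots,-a_{j_{2t}})}{\sqrt{2t}}.
\]
Then $\wm{e^{\ii\omega\ip xa}}=X_{\omega/2t}^{\otimes t}\otimes\overline{X_{\omega/2t}^{\otimes t}}$. Let $\Psi_b=\wm{\psi(\ip xa+b)}$. We claim that if $\|W\|_2\le e^{O(t)}$ and $|\ip W{X^{\otimes t}}|\ge e^{-O(t)}$, then one of $b=\pm t^{-2}$ satisfies
\begin{equation}\label{eq:transfer}
|\ip{W\otimes\overline W}{\Psi_b}|\ge e^{-2th\xi-o(t)}\,|\ip W{X^{\otimes t}}|^2 .
\end{equation}

Put $\varphi(\omega)=\ip W{X_{\omega/2t}^{\otimes t}}$. The logistic density $\psi'$ has characteristic function $h\omega/\sinh(h\omega)$. Fourier inversion therefore gives
\begin{equation}\label{eq:pos}
\ip{W\otimes\overline W}{\Psi_b-\Psi_{-b}}=\frac h\pi\int_\R\frac{\sin(b\omega)}{\sinh(h\omega)}|\varphi(\omega)|^2\,d\omega .
\end{equation}
By Cauchy--Schwarz, $\varphi$ and all its derivatives are bounded by $\|W\|_2$. On $I=[2t\xi-1,2t\xi+1]$, it is thus within $\|W\|_2/t!$ of its Taylor polynomial $P$ of degree $t-1$ at $2t\xi$. Expansion in Legendre polynomials gives $|P(2t\xi)|\le t\|P\|_{L_2(I)}$. Hence, for large $t$,
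\[
\|\varphi\|_{L_2(I)}\ge|\varphi(2t\xi)|/(2t).
\]
Take $b=t^{-2}$ in \eqref{eq:pos}. The integrand is nonnegative for $|\omega|\le\pi t^2$. The interval $I$ contributes at least $e^{-2th\xi-o(t)}|\varphi(2t\xi)|^2$. The range $|\omega|>\pi t^2$ contributes at most $e^{-\Omega(t^2)}$ in absolute value. This proves \eqref{eq:transfer}.

\emph{Step 3: Many large singular values.} Let $L'=\lceil L^\vartheta\rceil$. We show that for large $t$, one of $b=\pm t^{-2}$ satisfies
\begin{equation}\label{eq:sv}
s_{L'}(\Psi_b)\ge L^{-1/q_1}\ge(L')^{-1/(\vartheta q_1)}.
\end{equation}

Suppose $\alpha>1$. Let $W$ be the partial isometry formed from the $\ell$ singular pairs of Step~1, so that $\ip W{X^{\otimes t}}=\ell\sigma$. Then $W\otimes\overline W$ is a partial isometry of rank $L$. By \eqref{eq:type} and \eqref{eq:transfer},
\[
\sum_{j\le L}s_j(\Psi_b)\ge L^{1-1/q_1}e^{ct}.
\]
Choose $\theta$ with $\gamma R(p)<\theta<\pi/2$. The function $1/(1+e^{-2(z+\gamma b)})$ is bounded by $1/\cos\theta$ for $|\operatorname{Im}z|\le\theta$. Lemma~\ref{lem:tube} gives $\|\Psi_b\|_p=O(1)$. By H\"older's inequality, the first $L'$ singular values sum to $O((L')^{1-1/p})=O(L^{1-1/q_1})$. The other terms of the sum total at most $Ls_{L'}(\Psi_b)$, and \eqref{eq:sv} follows.

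Suppose $\alpha=1$. Then $\ell=\binom tv$ and $\sigma=\sin^v\xi\cos^{t-v}\xi$ for some integer $v$. Take $W=\chi\chi^\top$, where $\chi$ is a unit-norm Walsh function of degree $v$, so that $|\ip W{X^{\otimes t}}|=\sigma$. After the last $t$ column coordinates are negated, the entries of $\Psi_b$ depend only on Hamming distance in $\{-1,1\}^{2t}$. All Walsh functions of degree $2v$ are then eigenvectors with a common eigenvalue, of modulus $|\ip{W\otimes W}{\Psi_b}|$. There are $\binom{2t}{2v}\ge L$ of them, so \eqref{eq:type} and \eqref{eq:transfer} again give \eqref{eq:sv}.

\emph{Step 4: Selecting columns.} Fix a threshold beyond which \eqref{eq:sv} holds and $t^{-2}\le b_0$. Take the least $t$ beyond it with $L'\ge2n$. Since $\log L'=2\vartheta Ht+o(t)$, we have $t=O(\log 2n)$ and $L'=n^{1+o(1)}$ as $n\to\infty$. As $\vartheta q_1>q$, it follows that $s_{2n}(\Psi_b)\ge K^{-1}n^{-1/q}$ for all $n$.

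Write the columns of $\Psi_b$ as $\sqrt{\mu_j}\,\Phi_j$. For any subspace $V$ of dimension less than $n$,
\[
\sum_j\mu_j\operatorname{dist}(\Phi_j,V)^2\ge\sum_{j>n}s_j(\Psi_b)^2\ge n\,s_{2n}(\Psi_b)^2 .
\]
We can therefore select $n$ of the $\Phi_j$, each at distance at least $\sqrt n\,s_{2n}(\Psi_b)$ from the span of its predecessors. The product of these distances is $\det(\Phi^\top\Phi)^{1/2}$.
\end{proof}

\begin{lemma}[Tags]\label{lem:tags}
Fix $\eta\in(0,1/4)$ and $\beta_1>0$. There is $K=K(\eta,\beta_1)$ with the following property. For $\beta'\ge\beta_1$ and $k\in\{1,2,4,\dots\}$, there are unit vectors $t_1,\dots,t_k$ in dimension at most $K(\log4k)^K$ such that $H=[e^{\beta'\ip{t_l}{t_c}}]_{l,c}$ has constant row sum $Z\ge k$, and
\[
\lambda_{\min}(H)/Z\ge K^{-1}\min\bigl\{1,\ e^{(1-\eta)\beta'}k^{-1-\eta}\bigr\}.
\]
\end{lemma}
\begin{proof}
Let $\zeta=\eta(\log4k)^{-2/\eta}$ and $D=\lceil2\zeta^{-2}\log2k\rceil$. Index the tags by $\mathbb F_2^{\log_2k}$, draw $w_1,\dots,w_D$ uniformly from that space, and put $t_c=D^{-1/2}((-1)^{c\cdot w_i})_i$. By Hoeffding's inequality and a union bound, some choice gives $|\ip{t_l}{t_c}|\le\zeta$ for all $l\ne c$. The inner products depend only on $l+c$, so the row sums of $H$ are equal. They satisfy $Z\le e^{\beta'}+ke^{\zeta\beta'}$.

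All entrywise powers of the Gram matrix are positive semidefinite. Hence $H\succeq\mathbf1\mathbf1^\top$ and $Z\ge k$. Powers of order at least $j_0=\lceil\log(2k)/\log(1/\zeta)\rceil$ dominate $I/2$, by diagonal dominance. With $P=e^{-\beta'}\sum_{j\ge j_0}\beta'^j/j!$, we obtain
\[
\lambda_{\min}(H)/Z\ge\tfrac14P\min\{1,e^{(1-\eta)\beta'}/k\}.
\]
If $\beta'\ge j_0$, then $P\ge1/2$, since a Poisson variable with integer mean has that mean as a median. Otherwise, use $j_0\le1+\eta\log(2k)/(2\log\log4k)$. This gives
\[
P\ge(\beta_1/(ej_0))^{j_0}\ge K^{-1}k^{-\eta},\qquad e^{\beta'}\le e^{j_0}\le Kk .
\]
The claim follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We prove the bound with exponent $1-4\eta$ for $\eta<1/4$, which is equivalent. Write $\beta_C=\beta-b_C$ and $\alpha=\alpha(\beta_C)$. Since $b_C\le\frac12\log2$ and $\beta\ge1/2$, we have $\beta_C\ge0.3\beta$.

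\emph{Step 1: The class means.} Let $\br=(1,0,\dots,0)$. Choose $\lceil N/2\rceil$ clients other than the receiver. For $y<C$, give them the prototypes $(0,u_y/\sqrt{d-2},*)$, where $u_y\in[-1,1]^{d-2}$. Here and below, $*$ is the nonnegative number that makes the norm one. Set all other prototypes to $(0,\dots,0,1)$.

The middle block of $\tau\nabla\ell(\br,C)-\tau\nabla\ell(\br,y)$ is $fu_y/\sqrt{d-2}$, with $f=\lceil N/2\rceil/N\ge1/2$. Stack these blocks and divide by $2\sqrt{C-1}$. The client estimates the result with error at most $\eps$. For $\eps\le1/80$, Lemma~\ref{lem:vol} gives $B\ge(C-1)(d-2)$.

\emph{Step 2: Dividing the norm among the blocks.} By Theorem~\ref{thm:alpha}, $\alpha(\cdot)$ is uniformly continuous in the logarithm of its argument and has a limit at infinity. Hence there are $\iota>0$ and a finite set $\Gamma$, depending only on $\eta$, such that some $\gamma\in\Gamma$ satisfies
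\[
(1+\iota)\gamma\le\beta_C,\qquad \alpha(\gamma)\ge\alpha-\eta .
\]
Put
\[
\Delta=\beta_C-\gamma,\qquad \beta'=(1-2\eta)\Delta,\qquad \kappa^2=\eta\Delta/\beta,\qquad b_0=\eta\iota,\qquad q=\alpha(\gamma)-\eta.
\]
With constants depending only on $\eta$,
\begin{equation}\label{eq:budget}
\kappa,\beta'\ge K^{-1},\qquad \beta'\ge(1-2\eta)\beta-K,\qquad q\ge(1-2\eta)\alpha,\qquad
\gamma+\gamma b_0+b_C+\beta'+\beta\kappa^2\le\beta .
\end{equation}

\emph{Step 3: Numbers of gates and tags.} Let $A\ge1$ be a constant to be fixed, and assume $A\eps\le1$. Let $n_1$ and $k_1$ be given by \eqref{eq:nk} with $A\eps$ in place of $\eps$. Then
\[
m/A^3\le n_1k_1\le m,\qquad A\eps\,n_1^{1/\alpha}\le\min\{1,e^\beta/k_1\}.
\]
Let $n'=\max\{1,\lfloor(n_1/2)^{1-2\eta}\rfloor\}$. Let $k'$ be the largest power of two not exceeding $\max\{1,(k_1/2)^{1-4\eta}\}$. Thus $n'\le N/2$ and $k'\le\lfloor C/2\rfloor$. Take $n'$ gates from Lemma~\ref{lem:gates} and $k'$ tags from Lemma~\ref{lem:tags}. By \eqref{eq:budget},
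\begin{equation}\label{eq:both}
\operatorname{gm}(\Phi)\ge K^{-1}\sqrt{n'}\,n_1^{-1/\alpha},\qquad
\frac{\lambda_{\min}(H)}Z\ge K^{-1}\min\{1,e^\beta/k_1\}^{1-3\eta}\ge K^{-1}A\eps\,n_1^{1/\alpha}.
\end{equation}
These constants do not depend on $A$. They depend only on $\eta$, because $\Gamma$ is finite.

\emph{Step 4: The prototypes.} Call $C_+=\lfloor C/2\rfloor$ classes positive and the others negative. On each side, assign every tag to $w=\lfloor C_+/k'\rfloor$ classes. Give the remaining classes the zero vector as their tag. Put
\[
Z_+=wZ+C_+-wk',\qquad Z_-=Z_++C-2C_+,\qquad b'=\gamma b+\tfrac12\log(Z_-/Z_+).
\]
Since $Z\ge k'$, we have $C_+\le Z_+\le2wZ$ and $|b'|\le\gamma b_0+b_C$.

Assign each gate $a_j$ to $\lfloor N/(2n')\rfloor$ clients other than the receiver. These form a fraction $f\ge1/(4n')$ of all clients. At such a client, a class with sign $\pm$ and tag $t$ has the prototype
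\[
\Bigl(\pm\sqrt{\gamma/\beta}\,a_j,\ \ \pm\sqrt{|b'|/\beta},\ \ \sqrt{\beta'/\beta}\,t,\ \ \kappa u/\sqrt{d'},\ \ *,\ \ 0\Bigr).
\]
For a positive class with tag $t_c$, the payload is $u=u_{jc}\in[-1,1]^{d'}$. For all other classes it is zero. The payload fills all unused coordinates, and the assumption on $d$ ensures $d'\ge d/2$. All remaining clients have fixed prototypes with zero payload. The queries are
\[
\br_{il}=\Bigl(\sqrt{\gamma/\beta}\,x_i,\ \ \operatorname{sgn}(b')\sqrt{|b'|/\beta},\ \ \sqrt{\beta'/\beta}\,t_l,\ \ 0,\ \ 0,\ \ *\Bigr).
\]
By \eqref{eq:budget}, all these vectors can be completed to unit norm.

\emph{Step 5: Reading the payloads.} Put $z=\gamma\ip{x_i}{a_j}+b'$. At query $\br_{il}$, the softmax of a client with gate $a_j$ gives the positive classes with tag $t_c$ the total weight
\[
\frac{wH_{lc}e^z}{Z_+e^z+Z_-e^{-z}}=\frac w{Z_+}H_{lc}\,\psi(\ip{x_i}{a_j}+b).
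\]
Fix a negative class $y$. Neither $\bar\bp^y$ nor the projection in \eqref{eq:grad} affects the payload block. Multiply that block of $\tau\nabla\ell(\br_{il},y)$ by $\sqrt{\nu_i/k'}$, and stack over $i$ and $l$. The result is $Tu$, where $u=(u_{jc})$ has $Q=n'k'd'$ coordinates and
\[
T=\frac{f\kappa w}{Z_+\sqrt{k'd'}}\;\Phi\otimes H\otimes I_{d'} .
\]
By \eqref{eq:goal}, the client estimates $Tu$ with mean-square error at most $\eps^2$. Its own prototypes do not depend on $u$. By \eqref{eq:both},
\[
\operatorname{gm}(T)\ge\frac{\kappa}{8n'\sqrt{k'd'}}\operatorname{gm}(\Phi)\frac{\lambda_{\min}(H)}Z\ge\frac{A\eps}{K\sqrt Q}.
\]
Take $A=20K$. Lemma~\ref{lem:vol} gives $B\ge n'k'd'$, which is at least $K^{-1}dm^{1-4\eta}$ after enlarging $K$. Averaging this bound with that of Step~1 completes the proof.
\end{proof}

\end{document}
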